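# The Least-Squares Self-Tuning Regulator Needs No Stabilizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a basic adaptive controller for linear quadratic problems. At every step it fits the unknown matrices by least squares, runs about $\log^2t$ Riccati iterations on the fitted model, and applies the resulting gain, adding vanishing input noise if $B$ is unknown. It uses no stabilizing controller, prior parameter set, projection or switching rule. We prove that on **every stabilizable system**, this controller keeps all moments of the state bounded and converges almost surely to the optimal gain. Its expected regret is $O(d_u\sqrt{d_xT}\log(d_x+d_u))$ when $A$ and $B$ are unknown. It is $O(d_x\min(d_x,d_u)\log T)$ when $B$ is known, or when $A$ is known and the optimal gain has full row rank. Solving the Riccati equation exactly instead can make the expected regret infinite.

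The proof shows that the closed loop excites itself. Noise moves the estimate along poorly identified directions, and the planner turns this motion into an experiment whose size grows with the state.

## 1. Introduction

Consider the system $x_{t+1}=Ax_t+Bu_t+\eta_t$, with a quadratic cost and unknown dynamics. The self-tuning regulator [AW73] estimates the dynamics by least squares and controls the system as if the estimate were correct.

When the plant may be unstable, the analysis of this scheme runs in a circle. The classical consistency theorem for least squares [LW82] needs a bound on the growth of the state, and least squares can be inconsistent on an exploding trajectory [SR19]. Growth bounds, in turn, need an estimated model that can be stabilized at reasonable cost, which least squares does not guarantee. Existing guarantees break the circle with prior knowledge or extra machinery.

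Jedra and Proutiere [JP21] obtained expected regret bounds for a regulator that may be updated at every step. It relies on a known stabilizer, a hysteresis switch, and tests on the gain and the covariates. They asked whether the stabilizer can be removed.

**Contributions.** We show that the stabilizer, the switch and both tests can all be removed, provided the gain is computed by finitely many Riccati iterations. The following hold for every stabilizable pair $(A,B)$, in any dimension.

1. The regulator is stable in every moment and self-tuning (Theorem 1). This also holds for a fixed planning horizon, whenever that horizon would stabilize the system with the true parameters.
2. If $A$ and $B$ are unknown, the expected regret is $O(d_u\sqrt{d_xT}\log(d_x+d_u))$ (Theorem 2). The every-step bound of [JP21], which needs a stabilizer, is $\widetilde O((d_x+d_u)\sqrt{d_xT}\log T)$.
3. In the two partially known scenarios of [JP21], the expected regret is logarithmic (Theorem 3). When $B$ is known, the regulator injects no noise at all.

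## 2. Related Work

Earlier work falls into two groups.

The first concerns convergence. Guo and Chen [GC91] and Guo [Guo95] proved stability and logarithmic regret for least-squares *minimum-variance* regulators. Their arguments rely on a minimum-phase plant. Without that property, one must prevent the estimated model from losing stabilizability. This has been handled by assumption [Sam82], by correcting the estimates [LZ94], by weighting and randomly regularizing them [Guo96], or by optimizing over a known compact set [CK98]. Kumar's Bayesian embedding [Kum90] leaves least squares unchanged, but excludes an unspecified null set of systems and gives no bound on expected cost. The observation that a burst of instability can improve the estimates is old [And85]. Section 6 makes it quantitative.

The second group concerns regret. The optimal order is $d_u\sqrt{d_xT}$ when both matrices are unknown [SF20], and polylogarithmic regret is possible when one is known [CCK20]. Liu [Liu26a] characterized the boundary between the logarithmic and square-root regimes. The algorithms of [SF20, CCK20, WJ21, JP21] take a stabilizer as input. Algorithms without one use a known parameter set [AS11, LAHA22, Liu26b] or a separate stabilization phase [FTM19, CH21, HF26].

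To our knowledge, no earlier result proves even almost sure stability of an unmodified least-squares linear quadratic regulator on all stabilizable systems.

## 3. Preliminaries and Assumptions

**The LQR problem.** Let $x_t\in\mathbb R^{d_x}$, $u_t\in\mathbb R^{d_u}$, $z_t=(x_t,u_t)$, $d=d_x+d_u$ and $x_0=0$. As in [JP21], the cost is normalized to $x^\top Qx+\|u\|^2$ with $Q\succeq I$. Let $P_\star$ solve the algebraic Riccati equation, and let $K_\star$ be the optimal gain.

**Regret.** We set
$$R_T=\sum_{t<T}\big(x_t^\top Qx_t+\|u_t\|^2\big)-T\operatorname{tr}P_\star .$$

**Assumptions.** The pair $(A,B)$ is stabilizable. The $\eta_t$ are i.i.d., zero-mean, isotropic and $\sigma^2$-sub-gaussian, with a bounded density. The density is our only assumption that is not made in [JP21].

**Constants.** The positive constants $c,C$ may depend on the system, the noise law and the sequence of planning horizons. The symbol $C_1$ denotes a dimension-free polynomial in $\sigma,\|A\|,\|B\|,\|P_\star\|$, and also in $1/\lambda_{\min}(K_\star K_\star^\top)$ when $A$ is known. All three may change from line to line. We write $\|x\|_M^2=x^\top Mx$.

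## 4. The STR Algorithm

**Least squares.** The table gives the unknown matrix $\theta$, the covariate $y_t$ and the input noise variance in each scenario. The matrix $J$, used only in the analysis, describes how an input first affects a covariate.

| Scenario | $\theta$ | $y_t$ | $\sigma_t^2$ | $J$ |
|---|---|---|---|---|
| I | $[A\ B]$ | $z_t$ | $\sqrt{d_x/(t+1)}$ | $[0\ \ I]^\top$ |
| II, $B$ known | $A$ | $x_t$ | $0$ | $B$ |
| II, $A$ known | $B$ | $u_t$ | $1/\lambda_{\min}(V_t)$ | $I$ |

After subtracting the known part of the dynamics from $x_{s+1}$, the learner observes $\theta y_s+\eta_s$. Set $\theta_{-1}=0$ and
$$V_t=I+\sum_{s<t}y_sy_s^\top,\qquad \theta_t=\Big(\sum_{s<t}(\theta y_s+\eta_s)y_s^\top\Big)V_t^{-1}.$$

**Certainty equivalence.** A candidate $\theta'$, together with any known matrix, defines a pair $(A',B')$. We write $(A_t,B_t)$ for the pair defined by $\theta_t$. Starting from $P^{(1)}=Q$, let
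$$\mathsf K_H(\theta')=-(I+B'^\top P^{(H)}B')^{-1}B'^\top P^{(H)}A',$$
$$P^{(H+1)}=Q+A'^\top P^{(H)}\big(A'+B'\mathsf K_H(\theta')\big).$$
Thus $\mathsf K_H(\theta')x$ is the first input of the plan from $x$ that minimizes $\sum_{k<H}(\|u_k\|^2+\|x_{k+1}\|_Q^2)$ in the noiseless model. It exists whether or not the model is stabilizable. We write $\mathsf K_\infty$ for the infinite-horizon gain.

> **Algorithm STR.** At each time $t\ge0$, draw an independent $\nu_t\sim\mathcal N(0,I)$ and apply
> $$u_t=K_tx_t+\sigma_t\nu_t,\qquad K_t=\mathsf K_{H_t}(\theta_{t-1}).$$

The one-step delay in the estimate is borrowed from [JP21].

**Horizons.** The integers $H_t\ge2$ are deterministic and satisfy one of two conditions.

- **(H1)** $H_t\to\infty$ and $H_t=O(\log^bt)$ for some $b$. In this case put $\bar K=K_\star$.
- **(H2)** $H_t\equiv H$, and $\bar K=\mathsf K_H(\theta)$ stabilizes $(A,B)$.

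The choice $H_t=\lceil\log^2(t+3)\rceil$ meets the conditions of all our theorems.

## 5. Regret Guarantees

### 5.1 Stability and expected regret upper bounds

**Theorem 1 (All scenarios).** *Under (H1) or (H2), STR satisfies $\sup_t\mathbb E\|z_t\|^k<\infty$ for every $k\geq1$. Almost surely, $\theta_t\to\theta$ and $K_t\to\bar K$.*

In the next two theorems, $C_2$ depends on the instance and the horizons, but not on $T$.

**Theorem 2 (Scenario I).** *Assume (H1) and $H_t/\log t\to\infty$. For all $T\ge1$,*
$$\mathbb E R_T\le C_1\,d_u\sqrt{d_xT}\,\log d+C_2 .$$

This matches the lower bound of [SF20] in $T$, and in the dimensions up to $\log d$.

**Theorem 3 (Scenario II).** *Assume (H1) and $H_t/\log t\to\infty$. Suppose that $B$ is known, or that $A$ is known and $K_\star K_\star^\top\succ0$. For all $T\ge1$,*
$$\mathbb E R_T\le C_1\,d_x\min(d_x,d_u)\log T+C_2 .$$

For known $A$, [JP21] conjectured that $d_x(d_x+d_u)\log T$ is optimal. Theorem 3 shows that it is not when $d_u\ll d_x$.

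The truncation of the Riccati recursion cannot simply be dropped.

**Proposition 1.** *Consider Scenario I with any scalar system and Gaussian noise. If $\mathsf K_{H_t}$ is replaced by $\mathsf K_\infty$, then $\mathbb ER_T=\infty$ for every $T\ge4$.*

### 5.2 Sketch of the analysis

**Step 1. Growth.** Without assuming consistency, we show that the state grows at most quasi-polynomially, with tails light enough to integrate (Section 6, Appendices C and D).

**Step 2. Consistency.** Step 1 makes $\log\det V_T$ polylogarithmic in $T$. The smallest eigenvalue of $V_T$ outgrows it, and Theorem 1 follows (Appendix B).

**Step 3. Regret.** Once the gains converge, we refine the estimation error and sum it over time (Appendix A).

## 6. Spectrum of the Covariates Matrix in an Unstable Loop

Let $S_t=\sum_{s<t}\eta_sy_s^\top$. Since $\theta_t-\theta=(S_t-\theta)V_t^{-1}$, every trajectory satisfies
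$$\|(\theta_t-\theta)V_t^{1/2}\|\le\|\theta\|+\|S_tV_t^{-1/2}\|\le\|\theta\|+\Big(\sum_{s<t}\|\eta_s\|^2\Big)^{1/2}.\tag{1}$$
The estimate is updated by
$$\theta_{t+1}=\theta_t+\big((\theta-\theta_t)y_t+\eta_t\big)g_t^\top,\qquad g_t=V_{t+1}^{-1}y_t=\frac{\det V_t}{\det V_{t+1}}V_t^{-1}y_t.\tag{2}$$
The nonincreasing sequence
$$\omega_t=\|J^\top V_t^{-1}J\|$$
measures how poorly the directions driven by the input are known.

### 6.1 Self-excitation

By (2), the noise selects a random model from a rank-one family. If $\omega_t$ is not small, some member of this family predicts that a relatively small input can cancel the whole state. That member would therefore prescribe a large covariate along $g_t$.

The noise need not come close to selecting this member. The prescribed covariate is a rational function of the noise, with controlled degree and denominator. If it is large at one point, it is large at most points. So a large state either collapses or makes $\det V_t$ jump.

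Let $\mathcal F_t$ be generated by $(\eta_s,\nu_s)_{s\le t}$.

**Lemma 1 (Self-excitation).** *There is a constant $C_*\ge1$ with the following property. Let $t\ge1$, $\varrho\ge C_*+t$ and $H\ge\max_{s\le t+3}H_s$. There is an event $\mathcal B_t(\varrho)\in\mathcal F_{t+1}$ with $\mathbb P(\mathcal B_t(\varrho)\mid\mathcal F_{t-2})\le C_*/\varrho$, outside which the conditions*

- *(i) $\|\eta_s\|,\|\nu_s\|\le\varrho$ for all $s\le t+3$,*
- *(ii) $\det V_{t+4}\le\varrho\det V_t$,*
- *(iii) $\omega_t\ge1/\varrho$*

*together imply $\|x_{t+4}\|\le\varrho^{C_*H^2}$.*

### 6.2 From self-excitation to a growth bound

The state needs many steps to climb to a high level, and the determinant can jump during only a few of them. Lemma 1 then forces $\omega_t$ to become tiny. After $d_x+1$ successive levels, the whole reachable subsystem has been identified and the climb stops.

**Proposition 2.** *Under (H1) or (H2), there are $C,p\ge1$ such that, for all $T\ge3$ and all $L\ge L_T:=C\log^pT$,*
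$$\mathbb P\Big(\max_{t\le T}\|z_t\|>e^L\Big)\le\exp(-L^{4/3}).$$

Because the exponent $4/3$ exceeds one, this bound controls every moment.

## 7. Conclusion

Least squares with finite-horizon certainty equivalence stabilizes every stabilizable system, and its expected regret has the optimal order in $T$. This answers the stabilizer question of [JP21] in all three scenarios.

We have not made $C_2$ explicit. It may be very large, and start-up costs exponential in the dimension are unavoidable in general without a stabilizer [CH21]. We also leave open the case of partial observation, and whether the exact Riccati version is almost surely stable despite Proposition 1.

---

Each appendix relies only on later ones. Appendices E and F contain the basic tools.

## A. Regret Analysis

Put $\lambda_t=\sqrt{d_xt}$ in Scenario I and $\lambda_t=t$ in Scenario II. Let
$$v_t=u_t-K_\star x_t,\qquad U_T=\s\mathbb E\sum_{t<T}\|v_t\|^2.$$
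Completing the square with the Riccati equation gives
$$\mathbb ER_T=\mathbb E\sum_{t<T}\|v_t\|^2_{I+B^\top P_\star B}-\mathbb E\|x_T\|^2_{P_\star}\le C_1U_T.$$
We use the nice events of Appendix B. Every statement below is for sufficiently large times. Earlier times contribute a constant, by Theorem 1.

### A.1 From estimation error to regret

We claim that, with $k=\lceil\log^2t\rceil$,
$$\mathbb E\|v_t\|^2\le C_1\min(d_x,d_u)\,\mathbb E\|\theta_{t-k}-\theta\|^2+C_1d_u/\lambda_t,\qquad \mathbb E\|z_t\|^2\le C_1d_x.\tag{3}$$

Write $\widetilde O$ for a bound that holds on a nice event, up to constants and powers of $\log t$. Proposition 3 and Lemma 3(c) give, for $s\in[t/2,t]$,
$$\|z_s\|=\widetilde O(1),\qquad \|V_s^{-1}\|=\widetilde O(\lambda_t^{-1}),$$
$$\|\theta_s-\theta\|+\|K_s-K_\star\|+\|v_s\|=\widetilde O(\lambda_t^{-1/2}).$$
Here we used that $e^{-cH_s}$ decays faster than any power of $s$. By (2), we also have $\|\theta_{t-1}-\theta_{t-k}\|=\widetilde O(\lambda_t^{-1})$.

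Define
$$\bar x_t=\sum_{j<k}(A+BK_\star)^j\eta_{t-1-j}.$$
This vector is independent of $\theta_{t-k}$, its covariance is at most $C_1I$, and $x_t-\bar x_t=\widetilde O(\lambda_t^{-1/2})$.

Let $D=\mathsf K_\infty(\theta_{t-k})-K_\star$ if $\theta_{t-k}$ lies in the neighborhood of Lemma 3(c), and let $D=0$ otherwise. Then
$$(K_t-K_\star)x_t=D\bar x_t+\widetilde O(\lambda_t^{-1}).$$
By independence, and since $D$ has rank at most $\min(d_x,d_u)$,
$$\mathbb E\|D\bar x_t\|^2\le C_1\mathbb E\|D\|_F^2\le C_1\min(d_x,d_u)\,\mathbb E\|\theta_{t-k}-\theta\|^2 .$$
The input noise contributes $d_u\mathbb E\sigma_t^2$. In Scenario II this is at most $C_1d_u/\lambda_t$. In Scenario I it is at most $d_ud_x/\lambda_t$, and there **we read the last term of the first bound in (3) as $C_1d_ud_x/\lambda_t$**. Failure events are negligible by (5). This proves (3).

### A.2 Proof of Theorem 3

On a nice event, $V_T\succeq(T/C_1)I$. Apply Lemma 6 with $D=TI$, and use $\log\det(I+M)\le\operatorname{tr}M$. Together with (1) and (3), this gives
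$$\mathbb E\|\theta_T-\theta\|^2\le\frac{C_1}{T}\Big(d_x+\frac1T\sum_{t<T}\mathbb E\|y_t\|^2\Big)\le\frac{C_1d_x}{T}.$$
Insert this in (3) and sum over $t$. When $A$ is known, $d_u\le d_x$, so the input noise term is absorbed. When $B$ is known, that term is absent. ∎

### A.3 Proof of Theorem 2

Use the coordinates $\tilde z_t=(x_t,v_t)$. This change of coordinates and its inverse have norm at most $C_1$. Put
$$W=\sum_{t<T}\tilde z_t\tilde z_t^\top,\qquad \tilde S=\sum_{t<T}\eta_t\tilde z_t^\top,\qquad Y=e+\frac{\operatorname{tr}W_{xx}}T+\frac{\operatorname{tr}W_{vv}}{\lambda_T}.$$
By (3), $\mathbb EY\le C_1d+f_T$, where $f_T=U_T/\lambda_T$.

On a nice event, $W\succeq(\lambda_T/C_1)I$ and $W_{xx}\succeq(T/C_1)I$. Hence every $a=(a_1,a_2)$ satisfies
$$T\|a_1\|^2\le C_1a_1^\top W_{xx}a_1\le C_1\big(a^\top Wa+Y\lambda_T\|a_2\|^2\big)\le C_1Y\,a^\top Wa.$$
Let $D_j=\operatorname{diag}(e^{-j}TI,\lambda_TI)$. For $j=\lceil\log Y\rceil$ we get
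$$D_j\preceq C_1W,\qquad \log\det(I+D_j^{-1}W)\le2dj.$$

Apply Lemma 6 to every $D_j$, $j\ge1$, with $s+j$ in place of $s$, and take a union bound. This yields a random variable $X\ge0$ with $\mathbb EX\le1$ such that, simultaneously for all $j$,
$$\|\tilde S(W+D_j)^{-1/2}\|^2\le C_1\big(\log\det(I+D_j^{-1}W)+d_x+j+X\big).$$
On the nice event, therefore, $\|S_TV_T^{-1/2}\|^2\le C_1(d\log Y+X)$. By (1) and Jensen's inequality,
$$\mathbb E\|\theta_T-\theta\|^2\le C_1d\,\lambda_T^{-1}\log(C_1d+f_T).$$

Insert this in (3), sum over $t$, and use $d\min(d_x,d_u)\le2d_xd_u$. We obtain
$$f_T\le\frac C{\sqrt T}+\frac{C_1d_u}{\sqrt T}\sum_{C\le t<T}\frac{\log(C_1d+f_{t-\lceil\log^2t\rceil})}{\sqrt t}.\tag{4}$$
Taking running maxima in (4) shows that $(f_T)$ is bounded. Its limit superior $f$ then satisfies $f\le C_1d_u\log(C_1d+f)$. Thus $f\le C_1d_u\log d$, which proves the theorem. ∎

### A.4 Proof of Proposition 1

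We have $K_0=K_1=0$, so $(u_0,x_1,u_1)$ has a positive density. Condition on these three variables. By (2),
$$(A_2,B_2)=\Big(0,\frac{x_1u_0}{1+u_0^2}\Big)+s\Big(x_1,\frac{u_1}{1+u_0^2}\Big),$$
where $s$ is a nondegenerate Gaussian variable.

This line crosses $B_2=0$ at $A_2=-u_0x_1^2/u_1$, which exceeds $2$ with positive probability. Any gain that stabilizes the model has modulus at least $(|A_2|-1)/|B_2|$. Hence $\mathbb EK_3^2=\infty$. Since $\eta_2$ is independent of $(K_3,z_2)$, we conclude that $\mathbb Eu_3^2\ge\mathbb EK_3^2=\infty$. ∎

## B. The Nice Events and their Likelihood

Call a sequence of events $\mathcal E_T$ *nice* if $\mathbb P(\mathcal E_T^c)\le C\exp(-cL_T^{4/3})$. Only large $T$ matters in this definition. If $\mathcal E_T$ is nice, so is $\bigcap_{T/2\le t\le T}\mathcal E_t$.

By Proposition 2, $\mathbb E\max_{t\le T}\|z_t\|^k=O(e^{kL_T})$ for each fixed $k$. By (1), the moments of $\|\theta_T\|$ grow polynomially. So for any nice sequence, the Cauchy–Schwarz inequality gives
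$$\mathbb E\Big[\big(1+\|\theta_T\|+\max_{t\le T}\|z_t\|\big)^k\mathbf 1_{\mathcal E_T^c}\Big]=O(T^{-10}).\tag{5}$$
The event that $\|z_t\|\le e^{L_T}$ and $\|\eta_t\|,\|\nu_t\|\le L_T$ for all $t\le T$ is nice. We work on it throughout.

We first record a small-ball bound in the style of [SMT+18]. Let $\xi_s=(\eta_{s-1},\nu_s)$. Because of the delay, $y_s=m_s+M_s\xi_s$, where $m_s$ and $M_s$ are determined by $\nu_0,\xi_1,\dots,\xi_{s-1}$. This decomposition comes from [JP21]. In the order of the table in Section 4, $\|M_s^\top a\|^2$ equals
$$\|a_x+K_s^\top a_u\|^2+\sigma_s^2\|a_u\|^2,\qquad \|a\|^2,\qquad \|K_s^\top a\|^2+\sigma_s^2\|a\|^2 .$$

**Lemma 2.** *For each $T$, fix a deterministic set $\mathcal S$ of unit vectors, a number $\alpha>0$, and a set $\mathcal I\subset\{1,\dots,T-1\}$ with $|\mathcal I|\ge L_T^2$. The following implication holds on a nice event. If $\|M_s^\top a\|\ge\alpha$ for all $s\in\mathcal I$ and $a\in\mathcal S$, then $a^\top V_Ta\ge\alpha^2|\mathcal I|/C_1$ for all $a\in\mathcal S$.*

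*Proof.* Fix $a$. By the Paley–Zygmund inequality, the event $|a^\top y_s|\ge\|M_s^\top a\|/2$ has conditional probability at least $1/C_1$. By the Chernoff bound for adapted indicators, it occurs for a fraction $1/C_1$ of $\mathcal I$, except with probability $e^{-c|\mathcal I|}$.

Take a union bound over an $e^{-4L_T}$-net of $\mathcal S$, which has at most $e^{CL_T}$ points. Since $I\preceq V_T\preceq e^{3L_T}I$, passing to a nearest net point changes $a^\top V_Ta$ by at most a factor of two. ∎

Since $A+B\bar K$ is stable, there is $\varepsilon_\circ>0$ such that
$$\Big\|\prod_{s=1}^k(A+B\bar K+BD_s)\Big\|\le Ce^{-ck}\quad\text{whenever all }\|D_s\|\le\varepsilon_\circ.\tag{6}$$

**Proposition 3.** *(a) Under (H1) or (H2), the following hold on a nice event:*
$$\|(\theta_T-\theta)V_T^{1/2}\|\le CL_T,\qquad \lambda_{\min}(V_T)\ge cL_T^3,$$
$$\|z_T\|\le C+C\sum_{k\le T}e^{-ck}\big(\|\eta_{T-k}\|+\|\nu_{T-k}\|\big).$$
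*(b) Under the assumptions of Theorem 2 or 3, $\lambda_{\min}(V_T)\ge\lambda_T/C_1$ on a nice event. In Scenario I, we also have $\sum_{t<T}x_tx_t^\top\succeq(T/C_1)I$.*

*Proof.* (a) The first bound follows from (1) and Lemma 6, with $D=I$ and $s=L_T^2$. For the second, we apply Lemma 2, with $\mathcal I=[1,T)$ unless stated otherwise.

- *$B$ known.* Take $\alpha=1$.
- *$A$ known.* Either $\lambda_{\min}(V_T)\ge T^{1/4}$ already, or every $\sigma_s$ with $s<T$ is at least $\alpha=T^{-1/8}$.
- *Scenario I, $\|a_u\|\ge T^{-1/8}$.* Take $\alpha^2=T^{-3/4}$.
- *Scenario I, $\|a_u\|<T^{-1/8}$.* Take $\mathcal I=[1,L_T^3]$. At these early times, (1) and Lemma 3(a) give
$$\|K_s\|\le\exp\big(C(\log L_T)^C\big)\le T^{1/8}/4.$$
So $\|a_x+K_s^\top a_u\|\ge1/2$, and we may take $\alpha=1/2$.

The first two bounds give $\|\theta_T-\theta\|\le CL_T^{-1/2}$. By Lemma 3, it follows that on a nice event $\|K_t-\bar K\|\le\varepsilon_\circ$ for all $t\in[T/2,T]$. The third bound follows from (6), because $e^{-cT+L_T}\to0$.

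(b) Take $\mathcal I=[T/2,T)$, on which $K_s$ is close to $K_\star$. In Scenario I, unit vectors satisfy $\|M_s^\top a\|\ge\sigma_s/(2+\|K_s\|)$, and $\|M_s^\top a\|=1$ if $a_u=0$. In Scenario II, they satisfy $\|M_s^\top a\|\ge1/C_1$. Apply Lemma 2. ∎

*Proof of Theorem 1.* The moment bounds follow from Proposition 3(a) and (5). The Borel–Cantelli lemma gives $\theta_t\to\theta$, and Lemma 3 then gives $K_t\to\bar K$. ∎

## C. Quasi-Polynomial Growth

We prove Proposition 2. Put $n=d_x$ and $H=\max_{t\le T}H_t$. Take $\ell\ge C(H\log T)^5$ with $C$ large, and let $\gamma=\ell^{1/4}$.

Except with probability $CTe^{-c\ell^2}$, all $\eta_s,\nu_s$ with $s\le T$ have norm at most $\ell$. Work on this event. By (1), all estimates up to time $T$ have norm at most $C\sqrt T\ell$. Moreover, $\gamma$ exceeds any required constant multiple of $H\log(T\ell)$. So (1) and Lemma 3(a) give, for $s\le T$,
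$$\|(\theta_s-\theta)V_s^{1/2}\|\le e^\gamma,\qquad \|K_s\|\le e^\gamma,$$
$$\max(1,\|z_s\|,\|x_{s+1}\|)\le e^\gamma\max(1,\|x_s\|).\tag{7}$$
Also, each $\mathsf K_{H_s}$ is $e^\gamma$-Lipschitz on the ball of radius $C\sqrt T\ell$.

Define
$$\kappa=9C_*H^2,\qquad \ell_j=\kappa^j\ell,\qquad \tau_j=\inf\{t:\|x_t\|\ge e^{\ell_{j+1}}\}\quad(0\le j\le n).$$
By (7), those $\tau_j$ that are at most $T$ are strictly increasing, and satisfy $\tau_j\ge\ell_{j+1}/\gamma$.

**Step 1. Reaching a level identifies the input directions.** We claim that, except with probability $e^{-\ell^{3/2}}$ for each $j$,
$$\tau_j\le T\quad\Longrightarrow\quad\omega_{\tau_j}\le e^{-4\ell_j}.\tag{8}$$

Put $\varrho=e^{4\ell_j}$ and $N=\lfloor\ell_{j+1}/(2\gamma)\rfloor$, and suppose that (8) fails. Consider the $N$ times
$$t\in\{\tau_j-N-3,\dots,\tau_j-4\}.$$
Conditions (i) and (iii) of Lemma 1 hold at each of them. Its conclusion fails at each of them, since (7) gives
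$$\|x_{t+4}\|\ge e^{\ell_{j+1}/2}>\varrho^{C_*H^2}.$$
Summing over these times,
$$\sum_t\log\frac{\det V_{t+4}}{\det V_t}\le4\log\det V_{\tau_j}\le12d\,\ell_{j+1}.$$
So condition (ii) fails at no more than $3d\kappa\le N/2$ of them.

Therefore $\mathcal B_t(\varrho)$ occurs at $N/2$ or more of these times, and at least $N/6$ of those are congruent modulo $3$. For a fixed set of times in one residue class, the conditional probability bounds in Lemma 1 multiply. A union bound over the window and the subset bounds the failure probability by
$$T2^N(C_*/\varrho)^{N/6}\le e^{-\ell^{3/2}}.$$

**Step 2. Successive levels identify the reachable subsystem.** Assume that (8) holds for all $j$ and that $\tau_n\le T$. Let
$$\mathcal R=\operatorname{range}[B,AB,\dots,A^{n-1}B].$$
Let $\mathcal Y$ be $\mathcal R\times\mathbb R^{d_u}$, $\mathcal R$ or $\mathbb R^{d_u}$, in the order of the table. We show that
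$$\|(\theta_t-\theta)y\|\le e^{-\ell}\|y\|\qquad(y\in\mathcal Y,\ \tau_n\le t\le T).\tag{9}$$

If $A$ is known, then $\omega_t=\|V_t^{-1}\|$, and (9) follows at once from (8).

Otherwise, fix a unit vector $q$ and define
$$a^n=(\theta_t-\theta)^\top q,\qquad a^{j-1}=\theta^\top a^j_x,\qquad b_j=\|a^j\|_{V_{\tau_j}}.$$
Here $a_x$ is the state block of $a$, which is all of $a$ when $B$ is known. We have $b_n\le e^\gamma$, and (8) gives
$$\|J^\top a^j\|\le\sqrt{\omega_{\tau_j}}\,b_j\le e^{-2\ell_j}b_j.\tag{10}$$
The dynamics give
$$(a^{j-1})^\top y_s=(a^j)^\top y_{s+1}-(J^\top a^j)^\top u_{s'}-(a^j_x)^\top\eta_s,$$
where $s'=s+1$ in Scenario I and $s'=s$ when $B$ is known.

For $s<\tau_{j-1}$, we have $s+1<\tau_j$ and $\|u_{s'}\|\le e^{\ell_j+2\gamma}\le e^{2\ell_j}$. By (10), the middle term is then at most $b_j$ in modulus. This is the reason for using separated levels. Taking Euclidean norms over $s<\tau_{j-1}$ gives
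$$b_{j-1}\le\big(\|\theta\|+1+\sqrt T+\sqrt T\ell\big)b_j\le e^\gamma b_j.$$
Thus every $J^\top a^j$ has norm at most $e^{(n+1)\gamma-2\ell}$. These vectors include $B^\top(A^\top)^ka^n_x$ for all $k<n$, and in Scenario I they also include $a^n_u$. This proves (9).

**Step 3. The state stops growing.** For $\tau_n<t\le T$, let $\theta'$ agree with $\theta$ on $\mathcal Y$ and with $\theta_{t-1}$ on $\mathcal Y^\perp$. From an initial state in $\mathcal R$, the planning problems for $\theta'$ and $\theta$ coincide.

Let $\Pi$ be the orthogonal projection onto $\mathcal R$. By (9) and the Lipschitz bound,
$$\|(K_t-\bar K)\Pi\|\le e^{\gamma-\ell}+\|\mathsf K_{H_t}(\theta)-\bar K\|\le\varepsilon_\circ.$$
The last inequality holds because $t\ge\ell^{3/4}$ is large.

The component $(I-\Pi)x_t$ is unaffected by the inputs. Its dynamics are stable, since $(A,B)$ is stabilizable, so its norm is at most $C\ell$. Hence
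$$x_{t+1}=\big(A+B\bar K+B(K_t-\bar K)\Pi\big)x_t+r_t,\qquad\|r_t\|\le e^{2\gamma}.$$
By (6) and (7), $\max_{t\le T}\|z_t\|\le e^{2\ell_{n+1}}$. The same bound is immediate if $\tau_n>T$.

We have shown that
$$\mathbb P\Big(\max_{t\le T}\|z_t\|>\exp(2\kappa^{n+1}\ell)\Big)\le Ce^{-\ell^{3/2}}.$$
Set $L=2\kappa^{n+1}\ell$. Since $\kappa$ is polylogarithmic in $T$, the right side is at most $e^{-L^{4/3}}$ whenever $L\ge C\log^pT$, for suitable $C$ and $p$. ∎

## D. Self-Excitation

We prove Lemma 1. Write $g=g_t$, $h=J^\top g$ and $r=\varrho^{d+4}$. The event $\mathcal B_t(\varrho)$ is the union of the exceptional events in the two applications of Lemma 5 below. Neither is defined in terms of (i)–(iii).

Assume (i)–(iii). By (1), for $s\le t+3$, both $\|(\theta_s-\theta)V_s^{1/2}\|$ and $\|[A_s\ B_s]\|$ are at most $\varrho^2$. Also $\|g\|\le\|g\|_{V_{t+1}}\le1$.

For $s\in\{t+2,t+3\}$, condition (ii) gives
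$$1+\|y_s\|^2_{V_{t+1}^{-1}}=\frac{\det(V_{t+1}+y_sy_s^\top)}{\det V_{t+1}}\le\varrho.$$
For these $s$, and for $i\in\{t+1,t+2\}$, it follows that
$$|g^\top y_s|\le\varrho,\qquad\|(\theta_i-\theta)y_s\|\le\varrho^3.\tag{11}$$

**Step 1. The update direction responds to the input.** If $B$ is unknown, $J^\top V_t^{-1}y_t$ is affine in $\nu_t$ given $\mathcal F_{t-1}$. Its linear part has norm $\sigma_t\omega_t\ge\varrho^{-2}$.

If $B$ is known, it is affine in $\eta_{t-1}$ given $\mathcal F_{t-2}$. Its linear part $B^\top V_t^{-1}$ has norm at least $\omega_t/\|B\|\ge\varrho^{-2}$.

Apply Lemma 5, with degree one and radius $\varrho$, to the component along a top left singular vector. By (2) and (ii), outside an event of conditional probability $C/\varrho$,
$$\|h\|\ge1/r.$$

**Step 2. Every model in the family prescribes little excitation.** Condition on all noises with index at most $t+1$, except $\eta_t$. The quantities $g$, $K_{t+1}$ and $\sigma_{t+1}$ are then fixed. If $\eta_t$ were replaced by $w$, then $\theta_{t+1}$ and $x_{t+2}$ would become
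$$\theta(w)=\theta_{t+1}+(w-\eta_t)g^\top,\qquad x(w)=x_{t+2}+(A+BK_{t+1})(w-\eta_t).$$
Despite the notation, these affine functions of $w$ do not depend on $\eta_t$.

Put $u(w)=\mathsf K_{H_{t+2}}(\theta(w))x(w)$, and let $y(w)$ be the covariate formed from $(x(w),u(w))$. Define
$$F(w)=\begin{cases}g^\top y(w)&\text{if $B$ is unknown},\\ g^\top\big(\theta(w)x(w)+Bu(w)\big)&\text{if $B$ is known.}\end{cases}$$
In the two cases, $F(\eta_t)$ equals
$$g^\top y_{t+2}-\sigma_{t+2}h^\top\nu_{t+2}\qquad\text{and}\qquad g^\top\big(x_{t+3}-\eta_{t+2}+(\theta_{t+1}-\theta)x_{t+2}\big),$$
respectively. By (11), $|F(\eta_t)|\le\varrho^C$.

By Lemma 3(b), $\Delta(\theta(w))F(w)$ is a polynomial in $w$ of degree at most $CH^2$. Moreover, $\Delta\ge1$ everywhere and $\Delta(\theta_{t+1})\le\varrho^{CH^2}$. Apply Lemma 5 with radius $r^6$. Outside an event of conditional probability $C/\varrho$,
$$\sup_{\|w\|\le r^6}|F(w)|\le\varrho^{CH^2}.\tag{12}$$

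**Step 3. Conclusion when $B$ is unknown.** Put $x=x_{t+2}$. Apply Lemma 4 with
$$c(u)=\|u\|^2,\qquad \psi(u)=A_{t+1}x+B_{t+1}u,$$
and with $\phi(u)$ equal to $g^\top$ times the covariate formed from $(x,u)$. Let $P_e$ be the Riccati iterate $P^{(H_{t+2})}$ of the model $\theta_{t+1}+eg^\top$.

Then $u[e]$ is the input that this model prescribes at $x$. For $\|e\|\le r^5$, Lemma 3(a) gives
$$|\phi(u[e])-F(\eta_t+e)|\le\varrho^{CH},\tag{13}$$
because $\|x(\eta_t+e)-x\|\le\varrho^{CH}$.

By (12) and Lemma 4, $\|\psi(u[0])\|\le\varrho^{CH^2}$. By (11), this predicted state is within $\varrho^C$ of $x_{t+3}$. One further step of the dynamics gives $\|x_{t+4}\|\le\varrho^{CH^2}$.

**Step 4. Conclusion when $B$ is known.** Let $x$ be the orthogonal projection of $x_{t+2}$ onto $g^\perp$. Step 1 and (11) give $\|x-x_{t+2}\|\le\varrho^C$. All models $A_{t+1}+eg^\top$ predict the same successor of $x$, namely $x^+(u)=A_{t+1}x+Bu$.

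Apply Lemma 4 with
$$c(u)=\|u\|^2+\|x^+(u)\|_Q^2,\qquad\phi(u)=g^\top x^+(u),\qquad\psi(u)=A_{t+1}x^+(u),$$
$$\|\zeta\|_{P_e}^2=\min_{u'}\big\{\|u'\|^2+\|\zeta+Bu'\|^2_{P^{(H_{t+2}-1)}}\big\}.$$
The Riccati iterate is again that of the perturbed model, and $P_e\succeq(1+\|B\|^2)^{-1}I$. As before, $u[e]$ is the prescribed input and (13) holds. Hence
$$\|A_{t+1}x^+(u[0])\|\le\varrho^{CH^2}.$$

By (11) and Lemma 3(a), $x^+(u[0])$ is within $\varrho^{CH}$ of $x_{t+3}$. Using (11) again, both $\|Ax_{t+3}\|$ and $\|A_{t+2}x_{t+3}\|$ are at most $\varrho^{CH^2}$. Lemma 3(a) then bounds $\|u_{t+3}\|$, and hence $\|x_{t+4}\|$, by $\varrho^{CH^2}$. ∎

## E. Control Theory

**Lemma 3 (Finite-horizon gains).** *Let $\varrho\ge2$, and suppose that the pairs defined by $\theta'$ and $\theta''$ have norm at most $\varrho$.*

*(a) We have $\|P^{(H)}\|\le\varrho^{CH}$ and $\|\mathsf K_H(\theta')x\|\le\varrho^{CH}\|A'x\|$. Also,*
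$$\|\mathsf K_H(\theta')-\mathsf K_H(\theta'')\|\le\varrho^{CH}\|\theta'-\theta''\|.$$

*(b) For each $H$ there is a polynomial $\Delta\ge1$ such that $\Delta$ and $\Delta\mathsf K_H$ are polynomials of degree at most $2d_uH^2$, and $\Delta(\theta')\le\varrho^{CH^2}$.*

*(c) In a fixed neighborhood of $\theta$, all models are stabilizable, $\mathsf K_\infty$ is $C_1$-Lipschitz, and $\|\mathsf K_H-\mathsf K_\infty\|\le Ce^{-cH}$.*

*Proof.* Let $O$ stack the blocks $Q^{1/2}A'^i$ for $0\le i<H$. Let $G$ be block lower triangular, with blocks $Q^{1/2}A'^{\,i-j}B'$. The optimal plan from $x$ is
$$-(I+G^\top G)^{-1}G^\top OA'x.$$
The matrices $O$ and $G$, and their derivatives in $\theta'$, have norm at most $\varrho^{CH}$. The inverse has norm at most one. This gives the bounds on the gain in (a), and the zero plan bounds $P^{(H)}$. Cramer's rule gives (b), with $\Delta=\det(I+G^\top G)$.

For (c), we use [SF20, Theorem 5 and Proposition 6]. There are universal constants $c_0,C_0$ such that any pair at distance $\delta\le c_0\|P_\star\|^{-5}$ from $(A,B)$ is stabilizable, has a Riccati solution $P'$ with $\|P'\|\le2\|P_\star\|$, and has an optimal gain within $C_0\|P_\star\|^{7/2}\delta$ of $K_\star$. Applying this around each nearby model gives the Lipschitz bound.

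Finally, the Riccati map is monotone and concave, and it sends $0$ to $Q\succeq P'/\|P'\|$. By induction,
$$\big(1-(1-1/\|P'\|)^H\big)P'\preceq P^{(H)}\preceq P'.$$
This gives the exponential convergence. ∎

The next lemma is the deterministic core of the argument. If no model in a rank-one family prescribes much excitation, then the nominal plan must nearly cancel the state.

**Lemma 4.** *Let $r\ge4$, and suppose that:*

- *$c$ is a quadratic function with Hessian $2\mathcal H$, where $I\preceq\mathcal H\preceq rI$;*
- *$\phi(u)=\phi_0+h^\top u$, with $\|h\|\ge1/r$;*
- *$\psi(u)=\psi_0+Gu$, with $\|G\|\le r$;*
- *$P_e\succeq I/r$ for every vector $e$.*

*Define*
$$u[e]=\arg\min_u\big\{c(u)+\|\psi(u)+e\phi(u)\|_{P_e}^2\big\},\qquad m=\sup_{\|e\|\le r^5}|\phi(u[e])|.$$
*Then $\|\psi(u[0])\|\le r^6(1+\|P_0\|)^{1/2}m$.*

*Proof.* Assume $m<\infty$. Let $\bar u(s)$ minimize $c$ on $\{\phi=s\}$. Then $\bar u(s)=\bar u(0)+sv$, where
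$$\|v\|^2\le q:=v^\top\mathcal Hv=(h^\top\mathcal H^{-1}h)^{-1}\le r^3.$$
For some real numbers $c_0$ and $\mu$,
$$c(u)=c_0+\mu\phi(u)+q\phi(u)^2+\|u-\bar u(\phi(u))\|_{\mathcal H}^2.$$

Given $\tau\ge m$, choose $s=\pm\tau$ with $\mu s\le0$. For $\|e\|\le r^5$ we have $\mu\phi(u[e])\ge\mu s$. Comparing the objective at $u[e]$ and at $\bar u(s)$ therefore gives
$$\|u[e]-\bar u(\phi(u[e]))\|^2+\frac1r\|\psi(u[e])+e\phi(u[e])\|^2\le r^3\tau^2+\|\psi(\bar u(s))+es\|_{P_e}^2.\tag{14}$$

Let $X=\|\psi(\bar u(0))\|$. We claim that $X\le r^5m$. This is clear if $X\le r^4m$. Otherwise, take
$$\tau=X/r^4,\qquad e=-\psi(\bar u(s))/s.$$
Then $\|e\|\le r^4+r^{5/2}\le2r^4$, and the last term of (14) vanishes. It follows that
$$\|u[e]-\bar u(0)\|\le2r^{3/2}\tau,\qquad\|\psi(u[e])\|\le r^2\tau+2r^4m.$$
Thus $X\le3r^{5/2}\tau+2r^4m\le X/2+2r^4m$, which proves the claim.

Now apply (14) with $e=0$ and $\tau=m$:
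$$r^{-1}\|\psi(u[0])\|^2\le r^3m^2+\|P_0\|(2r^5m)^2.$$
The stated bound follows. ∎

## F. Probabilistic Tools

**Lemma 5 (Anti-concentration).** *Let $\xi\in\mathbb R^k$ have a bounded density and a finite second moment. There is a constant $C$, depending only on its law, such that for every polynomial $f$ of degree at most $D\ge1$ and every $\varrho\ge1$,*
$$\mathbb P\Big(|f(\xi)|<\varrho^{-(k+1)D}\sup_{\|w\|\le\varrho}|f(w)|\Big)\le C/\varrho.$$

*Proof.* The Brudnyi–Ganzburg inequality [BG73] states that, for a convex body $\mathcal K\subset\mathbb R^k$ and a subset $\mathcal S$ of positive volume,
$$\sup_{\mathcal K}|f|\le\big(4k|\mathcal K|/|\mathcal S|\big)^D\sup_{\mathcal S}|f|.$$
Take $\mathcal K$ to be the ball of radius $\varrho$. The sublevel set in the lemma meets $\mathcal K$ in a set of volume at most $4k\varrho^{-k-1}|\mathcal K|\le C/\varrho$. Conclude using the density bound and $\mathbb P(\|\xi\|>\varrho)\le C/\varrho^2$. ∎

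**Lemma 6 (Self-normalized bound).** *Let each $y_t$ be determined by $\mathcal F_{t-1}$ and $\nu_t$. Put $W=\sum_{t<T}y_ty_t^\top$ and $S=\sum_{t<T}\eta_ty_t^\top$. For any deterministic $D\succ0$ and $s>0$, with probability at least $1-e^{-s}$,*
$$\|S(W+D)^{-1/2}\|^2\le C_0\sigma^2\big(\log\det(I+D^{-1}W)+d_x+s\big),$$
*where $C_0$ is universal.*

*Proof.* For a fixed unit vector $q$, [APS11, Theorem 1] gives
$$\|q^\top S(W+D)^{-1/2}\|^2\le\sigma^2\big(\log\det(I+D^{-1}W)+2s\big)$$
with probability at least $1-e^{-s}$. Take a union bound over a $\tfrac12$-net of the unit sphere with at most $5^{d_x}$ points. ∎
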